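# Piecewise Quadratic Stability and Input-to-State Stability of Conewise Linear Systems are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard stability test for a conewise linear system uses linear matrix inequalities (LMIs) to search for a continuous piecewise quadratic (PWQ) function that decreases in every cone, and refines the partition when the search fails. We determine exactly which systems can pass this test. The LMIs are feasible on some simplicial refinement if and only if the Carathéodory solutions are input-to-state stable with respect to additive disturbances. The vector field may be discontinuous and may have unstable sliding modes. Hence, requiring continuity excludes only systems whose stability is destroyed by arbitrarily small disturbances. We also give a sequence of refinements on which every input-to-state stable system eventually passes, and show that uniform refinement can fail forever.

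## I. Introduction

Many nonsmooth models in mechanics, circuit theory and hybrid control are linear on each of finitely many cones. With an additive disturbance $d$, such a *conewise linear system* reads

$$\dot x=A_ix+d,\quad\text{if } x\in\mathcal C_i, \tag{1}$$

where $A_i\in\mathbb R^{n\times n}$ and $\mathcal C_1,\dots,\mathcal C_N\subseteq\mathbb R^n$ are closed polyhedral cones with nonempty interior. Their union $\mathcal X$ need not be $\mathbb R^n$, and they may overlap.

Following Johansson and Rantzer [1], [2], one usually divides the cones into simplicial cones $\mathcal S_j$ and looks for a continuous function

$$V(x)=x^\top P_jx,\quad x\in\mathcal S_j, \tag{2}$$

that is positive and decreasing in each of them. This is an LMI problem. If it is infeasible, the partition is refined [3]. Erlandsen, Meijer, Heemels and van den Eijnden [4] proved that the known ways of imposing continuity on (2) all describe the same functions, so none is more conservative than another. This suggests a further question: what is lost by imposing continuity at all? More precisely, which systems pass the test on *some* refinement?

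The two obvious answers are both wrong. As noted in [4], the LMIs do not control sliding modes, so they do not imply stability of Filippov solutions. They do imply exponential stability of Carathéodory solutions, but Example 1 below has this property and fails on every refinement.

Existing converse theorems do not settle the question. Under arbitrary switching, stable systems have polyhedral and PWQ Lyapunov functions [5], [6]. Asymptotically stable Filippov inclusions have smooth Lyapunov functions [7], which can be interpolated by piecewise affine ones away from the origin [8]. These results concern convex-valued inclusions. The converse theorem for input-to-state stability (ISS) in [9] assumes a locally Lipschitz vector field. Sufficient Lyapunov conditions are available for Carathéodory solutions [10], for ISS of Filippov-type solutions [11], and for discontinuous PWQ functions [12]. To our knowledge, no necessary and sufficient condition for the test has been given.

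We show that the exact condition is ISS of the Carathéodory solutions of (1). The difficulty is that these solutions may switch infinitely often in finite time, and a limit of solutions need not be a solution. Two technical lemmas overcome this. The first replaces a disturbance that is small on average by one that is uniformly small, without moving the endpoints of the trajectory. The second approximates a Lipschitz function by a piecewise linear one while respecting a separate gradient constraint in each cone.

Section II fixes the terminology and Section III contains the two lemmas. The main theorem is stated and discussed in Section IV and proved in Section V. Section VI gives two examples, and Section VII concludes.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $1$-norm, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_p$ for the $L_p$ norm of a signal. Inequalities between vectors are entrywise. Throughout, $\alpha:=\max_i\|A_i\|$.

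A *cone* is a closed convex polyhedral cone with nonempty interior. *Homogeneous* means positively homogeneous of degree one. A function is *piecewise linear* (PWL) if it is continuous and its domain is a finite union of cones on each of which it is linear.

### B. Cones and partitions

A *refinement* is a finite family of simplicial cones $\mathcal S_j\subseteq\mathbb R^n$ with union $\mathcal X$, such that any two meet in a common face and each $\mathcal C_i$ is a union of some of them. Every PWL function on $\mathcal X$ is linear on the cones of some refinement, and any two refinements have a common finer one. In both cases, cut by all bounding hyperplanes and the coordinate hyperplanes, and subdivide barycentrically.

As in [4], let the columns of $\bar R\in\mathbb R^{n\times r}$ generate the distinct extremal rays of a refinement. Let $E_j\in\mathbb R^{r\times n}$ select those of $\mathcal S_j$, and put $R_j=\bar RE_j$ and $F_j=E_jR_j^{-1}$. The vector $\lambda(x):=F_jx$ is the same for all $j$ with $x\in\mathcal S_j$. By [4, Theorem 1], the function (2) is continuous if and only if $P_j=F_j^\top\Phi F_j$ for all $j$ and one symmetric $\Phi$.

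The test asks for a symmetric $\Phi$ and symmetric, entrywise nonnegative $W_j$, $U_{ij}$ such that

$$
\begin{aligned}
&P_j=F_j^\top\Phi F_j,\qquad P_j-R_j^{-\top}W_jR_j^{-1}\succ0,\\
&A_i^\top P_j+P_jA_i+R_j^{-\top}U_{ij}R_j^{-1}\prec0
\end{aligned}\tag{3}
$$

whenever $\mathcal S_j\subseteq\mathcal C_i$.

### C. Solutions and defects

A *path* is an absolutely continuous map $x:[a,b]\to\mathcal X$. It is *polygonal* if it consists of finitely many affine pieces. It is a *(Carathéodory) solution* for an integrable $d$ if, for almost every $t$, there is an $i$ with $x(t)\in\mathcal C_i$ and $\dot x(t)=A_ix(t)+d(t)$. We assume neither uniqueness nor continuability of solutions. All estimates refer to the interval on which a solution is defined.

The *defect* of a path is

$$\Delta_x(t):=\min\{|\dot x(t)-A_ix(t)| : x(t)\in\mathcal C_i\}.$$

Every path is a solution for some $d$ with $|d|=\Delta_x$. For $s,t$ in either order, Grönwall's inequality gives

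$$|x(t)|\le \mathrm e^{\alpha|t-s|}\Big(|x(s)|+\Big|\int_s^t\Delta_x\Big|\Big). \tag{4}$$

A time $t$ is *$\eta$-good* if $|\int_t^s\Delta_x|\le\eta|s-t|$ for all $s\in[a,b]$. The good times form a closed set $\mathcal G$. Riesz's one-sided maximal inequality [13], used once in each direction, gives

$$\operatorname{meas}([a,b]\setminus\mathcal G)\le\frac2\eta\int_a^b\Delta_x. \tag{5}$$

A path is *$\eta$-tame* if $a$ and $b$ are both $\eta$-good. The restriction of a path to the interval between two $\eta$-good times is $\eta$-tame.

### D. Frozen systems

A *frozen system* $\Sigma$ is a finite family of cones $K_i\subseteq\mathbb R^n$ with constant velocities $f_i\in\mathbb R^n$. Its paths lie in $K=\bigcup_iK_i$. Defects and tameness are defined as above, with $f_i$ in place of $A_ix$.

Let $L=\bigcap_i(K_i\cap-K_i)$, and call $n-\dim L$ the *depth* of $\Sigma$. Translation along $L$ and the scaling $x\mapsto\rho\,x(\cdot/\rho)$, $\rho>0$, preserve tameness and pointwise bounds on the defect.

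Near a point $z\in K$, the system coincides with

$$\Sigma_z:=\{(K_i+\mathbb Rz,\ f_i) : z\in K_i\}.$$

If $z\notin L$, then $\Sigma_z$ has smaller depth than $\Sigma$.

## III. Technical Lemmas

To *replace* a path means to find another path on the same time interval with the same two endpoints.

**Lemma 1.** *For every frozen system and every $\varepsilon>0$ there is a $\delta>0$ such that every $\delta$-tame polygonal path can be replaced by a path with defect at most $\varepsilon$ almost everywhere.*

*Proof.* We use induction on the depth. At depth zero all cones equal $\mathbb R^n$. Write $\dot x=f_{i(t)}+d(t)$ with $|d|=\Delta_x$, and substitute for $d$ its mean value. This works with $\delta=\varepsilon$.

Now let the depth be positive and $\varepsilon\le1$. Let $\pi$ be the orthogonal projection onto $L^\perp$, and put

$$B=1+\max_i|f_i|,\qquad \Omega=\{z\in K\cap L^\perp:|z|=1\}.$$

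Call a path with defect at most $\varepsilon/2$ an *arc*. Arcs have speed at most $B$.

**Step 1: Short paths away from $L$.** There are $c,\eta>0$, with $16Bc<1$ and $2\eta\le\varepsilon$, for which the following holds.

> (∗) A $2\eta$-tame polygonal path $y$ whose duration is at most $8c|\pi y(t)|$ for some $t$ can be replaced by an arc.

Indeed, by compactness there are $\ell\in(0,1)$ and finitely many $z\in\Omega$ such that, on each ball of radius $\ell$ centred in $\Omega$, the system coincides with one of these $\Sigma_z$. Take $16Bc<\ell$. Choose $2\eta$ by applying the induction hypothesis to these systems with accuracy $\varepsilon/2$.

After scaling and translation, $y(t)\in\Omega$ and the duration is at most $8c$. Both $y$ and its replacement in the corresponding $\Sigma_z$ then stay within $16Bc$ of $y(t)$. This proves (∗).

**Step 2: Blocks.** Let $x$ be a $\delta$-tame polygonal path, with $\delta\le\eta/4$. By scaling, take its interval to be $[0,1]$. Write $\nu(t)=|\pi x(t)|$, and let "good" mean $\eta$-good. If $t$ is good, then

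$$|x(s)-x(t)|\le B|s-t|\quad\text{for all } s. \tag{6}$$

The defect of $x$ is piecewise constant. The good times are those at which the piecewise affine function $\int_0^t\Delta_x-\eta t$ equals both its past minimum and its future maximum. They therefore form finitely many closed intervals, possibly degenerate, on which $\Delta_x\le\eta$ almost everywhere. They include $0$ and $1$.

Call a gap $(s,t)$ between these intervals *mild* if $t-s\le c\min\{\nu(s),\nu(t)\}$, and *severe* otherwise. By (6), a severe gap satisfies

$$\max\{\nu(s),\nu(t)\}\le 2(t-s)/c. \tag{7}$$

Removing the severe gaps leaves *blocks* $[a_0,b_0],\dots,[a_m,b_m]$, with $a_0=0$ and $b_m=1$. Applying (∗) to each mild gap shows that $x$ can be replaced by an arc between any two good times of the same block. We may thus assume $m\ge1$.

**Step 3: Steering the end of a block into $L$.** We claim that there is an $H$, depending only on $\Sigma$ and $\varepsilon$, with the following property.

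> (∗∗) If a block $[a,b]$ satisfies $b-a\ge H\nu(b)$, there are a good time $t\in[b-H\nu(b),b]$ and an arc of duration at most $H\nu(b)$ from $x(t)$ to $L$.

Put $\theta=c\eta/(4B)$. Partition $\Omega$ into finitely many classes, say $J$, each of diameter at most $\theta$ and contained in a single cone $K_i$. Set

$$H_0=5J2^J(1+1/\theta),\qquad H=H_0/\theta^2 .$$

The claim is trivial if $\nu(b)=0$. Otherwise, start from $t_0=b$ and write $\nu_k=\nu(t_k)$. As long as $t_k-c\nu_k\ge a$, let $t_{k+1}$ be the largest good time not exceeding $t_k-c\nu_k$. If $t_k-c\nu_k$ lies in a gap, this gap is mild, and $\nu\le2\nu_k$ at its right end by (6). Hence

$$c\nu_k\le t_k-t_{k+1}\le3c\nu_k,\qquad \tfrac34\nu_k\le\nu_{k+1}\le\tfrac54\nu_k. \tag{8}$$

Assign to each even $k$ the class of $\pi x(t_k)/\nu_k$. A *return* is a pair of even indices $k<l$ of the same class with $\nu_k\le(1+\theta)\nu_l$.

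Suppose $t_0,\dots,t_l$ are defined and there is no return among the indices below $l$. Among these indices, $\nu_k$ drops by a factor of at least $1+\theta$ whenever a class is repeated. The running maximum over even indices can thus increase only when a class first appears, and then by a factor of at most $2$. It never exceeds $2^J\nu_0$. Summing a geometric series in each class, and using (8) for the remaining indices, gives

$$\sum_{k\le l}\nu_k\le H_0\nu_0. \tag{9}$$

In particular, $t_l-c\nu_l\ge b-H_0\nu_0\ge a$, so the construction continues. If no return ever occurs, then $t_k$ converges to a good time $t\ge b-H_0\nu_0$ with $\nu(t)=0$, and (∗∗) holds.

Otherwise, take a return $(k,l)$ with $l$ minimal, and put

$$\rho=(1-\theta)\nu_k/\nu_l\le1-\theta^2 .$$

The vector $w=\rho\,\pi x(t_l)-\pi x(t_k)$ has length at most $2\theta\nu_k$. Concatenate the following polygonal paths:

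1. the restriction of $x$ to $[t_{k+1},t_k]$;
2. the segment from $x(t_k)$ to $x(t_k)+w$, at unit speed;
3. the restriction of $x$ to $[t_l,t_{l-1}]$, scaled by $\rho$ and translated along $L$.

The segment lies in one cone, by the choice of the classes. Its integrated defect is at most $2B\theta\nu_k=\eta c\nu_k/2$. The first and third pieces are $\eta$-tame. By (8), their durations lie in $[c\nu_k,3c\nu_k]$ and $[c\nu_k/2,4c\nu_k]$, respectively. The concatenation is therefore $2\eta$-tame and lasts at most $8c\nu_k$. By (∗), it can be replaced by an arc.

Since $l-1\ge k+1$, Step 2 lets us precede this arc by one from $x(t_{l-1})$ to $x(t_{k+1})$. The result is an arc from $x(t_{l-1})$ to a point with projection $\rho\,\pi x(t_{l-1})$. By (8) and (9), it lasts at most $11cH_0\nu_0\le H_0\nu_0$.

Concatenate its copies scaled by $1,\rho,\rho^2,\dots$, translating each along $L$. The total duration is at most $H_0\nu_0/\theta^2=H\nu_0$. The resulting curve is $B$-Lipschitz, so it extends to the final time, at which it lies in $L$. This proves (∗∗).

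Since (∗) is symmetric in time, the reversed statement also holds. If $b-a\ge H\nu(a)$, an arc of duration at most $H\nu(a)$ leads from $L$ to $x(t')$ for some good $t'\in[a,a+H\nu(a)]$.

**Step 4: Assembly.** Constants in $O(\cdot)$ depend only on $\Sigma$ and $\varepsilon$. By (5) and (7),

$$\sum_{j=1}^m\big(a_j-b_{j-1}+\nu(b_{j-1})+\nu(a_j)\big)=O(\delta). \tag{10}$$

Because $a_1$ is good, any time that is good for the restriction to $[0,a_1]$ is good for the whole path. Applying (5) to this restriction, and using tameness at $0$, gives $a_1-b_0\le2\delta a_1/\eta$. Hence $a_1\le2b_0$, and (7) yields $\nu(b_0)\le8\delta b_0/(c\eta)$. For small $\delta$, (∗∗) therefore applies to the first block. By symmetry, its reversed form applies to the last.

Using Steps 2 and 3, turn the first block into an arc from $x(0)$ to $L$, and the last into an arc from $L$ to $x(1)$. Turn each intermediate block with

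$$b_j-a_j\ge H\big(\nu(a_j)+\nu(b_j)\big)$$

into an arc from $L$ to $L$. Discard the other intermediate blocks and all severe gaps. By (6) and (10), these operations change the total duration and the total displacement by $O(\delta)$.

Translate the arcs along $L$ so that they join up. We obtain an arc $y$ on $[0,T]$ with

$$y(0)=x(0),\qquad \xi:=x(1)-y(T)\in L,\qquad |T-1|+|\xi|=O(\delta).$$

The path $t\mapsto y(Tt)+t\xi$ replaces $x$. Its defect is at most $\varepsilon/2+B|T-1|+|\xi|$, which is below $\varepsilon$ for small $\delta$. ∎

The closest earlier result we know is the robustness of patchy vector fields to impulsive perturbations, due to Ancona and Bressan [14]. There, an inward-pointing condition orders the switches. Lemma 1 needs no transversality, and the replacement may switch infinitely often.

**Corollary 1.** *Consider (1), a compact set $Q\subset\mathcal X$ and $\varepsilon>0$. There are $\delta,\tau>0$ such that every $\delta$-tame polygonal path that starts in $Q$ and lasts at most $\tau$ can be replaced by a path with defect at most $\varepsilon$.*

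*Proof.* For $z\in Q$, apply Lemma 1 with accuracy $\varepsilon/2$ to the frozen system $\{(\mathcal C_i+\mathbb Rz,A_iz):z\in\mathcal C_i\}$. This gives some $\delta_z\le\min\{\varepsilon,1\}$. Choose an open ball about $z$ in which the frozen and original cones coincide and $\alpha|x-z|\le\delta_z/2$. In this ball the two defects differ by at most $\delta_z/2$.

Finitely many of the concentric balls of half the radius cover $Q$. Let $\delta$ be the least of the corresponding numbers $\delta_z/2$. A path and its replacement each move by $O(\tau)$, so for small $\tau$ neither leaves the larger ball. ∎

For the second lemma, let $G$ be a compact convex set. A function $u$ *has slopes in $G$* on a cone if it is Lipschitz there and $\nabla u\in G$ almost everywhere. Equivalently,

$$u(x')-u(x)\le\max_{p\in G}p^\top(x'-x) \tag{11}$$

for all $x,x'$ in the cone.

**Lemma 2.** *Let $u$ be a homogeneous function on a finite union $K$ of cones $K_i$, with slopes in $G_i$ on $K_i$. For every $\varepsilon>0$ there is a PWL function $v$ on $K$, with slopes in $G_i+\varepsilon\mathbb B$ on $K_i$, such that $|v(x)-u(x)|\le\varepsilon|x|$.*

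*Proof.* We prove slightly more. Suppose that $L$ is a subspace with $K_i+L=K_i$ for all $i$, and that $u(x+l)=u(x)+u(l)$ for $x\in K$, $l\in L$. Then $v-u$ can be taken invariant under translation along $L$. The lemma is the case $L=\{0\}$. We use induction on $n-\dim L$. If $L=\mathbb R^n$, take $v=u$.

**Local approximation.** Fix a unit vector $z\in K\cap L^\perp$. On $K^z=\bigcup_{i:\,z\in K_i}(K_i+\mathbb Rz)$, define

$$g(y)=\limsup_{t\downarrow0}\frac{u(z+ty)-u(z)}t .$$

This function is homogeneous. By (11), it has slopes in $G_i$ on $K_i+\mathbb Rz$. Homogeneity of $u$ gives

$$g(y+sz+l)=g(y)+su(z)+u(l),\qquad s\in\mathbb R,\ l\in L .$$

The induction hypothesis thus applies to $g$ and $L+\mathbb Rz$. Decompose $x=l+sz+w$, with $l\in L$ and $w\perp L+\mathbb Rz$. We obtain a PWL function $\psi$, with slopes in $G_i+\varepsilon\mathbb B$, such that $\psi-g$ depends only on $w$ and $|\psi-g|\le\varepsilon|w|$.

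The difference quotients defining $g$ have a common Lipschitz constant on each cone. Taking a finite net of directions shows that

$$u(z+y)\le u(z)+g(y)+\varepsilon|y|$$

for all sufficiently small $y\in K^z$. We can therefore choose $\rho\in(0,1]$ such that $u\le g+\varepsilon|w|$ on

$$\mathcal U_z=\{x\in K:|w|_1\le\rho s\},$$

and such that $\mathcal U_z\setminus L$ meets only cones that contain $z$. On $\mathcal U_z$, put

$$v_z=\psi+3\varepsilon|w|_1-\varepsilon\rho s .$$

Then $v_z-u$ is invariant along $L$, and

$$v_z-u\ge\varepsilon(|w|_1-\rho s),\qquad v_z(z)<u(z). \tag{12}$$

Almost everywhere on $\mathcal U_z\cap K_i$, we have $\nabla v_z\in G_i+(2+3\sqrt n)\varepsilon\mathbb B$.

**Gluing.** By (12), the set $\{x\in\mathcal U_z:v_z(x)<u(x)\}$ is open in $K$ and contains $z$. It is invariant under positive scaling and along $L$. By compactness, finitely many of these sets, indexed by $z\in Z$, cover $K\setminus L$. Define

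$$v(x)=\min\{v_z(x):z\in Z,\ x\in\mathcal U_z\}.$$

Then $-\varepsilon\operatorname{dist}(x,L)\le v(x)-u(x)\le0$, so $v$ is continuous at points of $L$.

At $x\notin L$ we have $v(x)<u(x)$. If $|w|_1=\rho s$ at $x$ for some $z$, then $v_z(x)\ge u(x)$ by (12), so $v_z$ does not attain the minimum near $x$. Hence, near $x$, the function $v$ is the minimum of a fixed finite family of the $v_z$, and it is continuous.

Finitely many hyperplanes separate its linear pieces, so $v$ is PWL. Almost everywhere its gradient is that of some $v_z$. Rescaling $\varepsilon$ completes the induction. ∎

The gluing step adapts the lattice argument from the Stone–Weierstrass theorem [15].

## IV. Stability Conditions

We can now characterise the systems that pass the test.

**Theorem 1.** *For the system (1), the following statements are equivalent.*

**(T1.1)** *The LMIs (3) are feasible on some refinement.*

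**(T1.2)** *On some refinement there is a $q\in\mathbb R^r$ such that*

$$q>0,\qquad q^\top F_jA_iR_j<0\quad\text{whenever }\mathcal S_j\subseteq\mathcal C_i. \tag{13}$$

**(T1.3)** *There is a homogeneous function $u:\mathcal X\to\mathbb R$, Lipschitz on each $\mathcal C_i$, such that $u(x)\ge|x|$ and, for each $i$,*

$$\nabla u(x)^\top A_ix\le-|x|\quad\text{for almost all }x\in\mathcal C_i .$$

**(T1.4)** *There are $M,a>0$ such that all solutions satisfy*

$$|x(t)|\le M\mathrm e^{-at}|x(0)|+M\int_0^t\mathrm e^{-a(t-s)}|d(s)|\,ds .$$

**(T1.5)** *The system is ISS: there are $\beta\in\mathcal{KL}$ and $\chi\in\mathcal K$ such that all solutions satisfy*

$$|x(t)|\le\beta(|x(0)|,t)+\chi(\|d\|_\infty).$$

**(T1.6)** *For some $p\in[1,\infty]$ there is a $\gamma>0$ such that all solutions, on all intervals $[0,T]$, satisfy*

$$\|x\|_p\le\gamma\big(|x(0)|+\|d\|_p\big).$$

**(T1.7)** *There are $\varepsilon,M>0$ such that all solutions with $|d|\le\varepsilon|x|$ almost everywhere satisfy $|x(t)|\le M|x(0)|$ for $t\ge0$.*

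The refinements need not be guessed. Fix one refinement $\mathcal P_0$, with coordinates $\lambda(x)\in\mathbb R^r$ as in Section II-B. For $k\ge1$, let $\mathcal P_k$ be any refinement finer than $\mathcal P_0$ such that none of the functions $h^\top\lambda(x)$, $h\in\{-k,\dots,k\}^r$, changes sign within a cone.

**Corollary 2.** *The system (1) is ISS if and only if (3) is feasible on $\mathcal P_k$ for all sufficiently large $k$. The same holds for the linear inequalities (13).*

Several comments are in order.

1. Any Lyapunov argument that tolerates disturbances $|d|\le\varepsilon|x|$ establishes (T1.7), even if it uses a discontinuous or non-quadratic function. A continuous PWQ function then also exists. Together with [4], this shows that neither continuity nor the way it is imposed restricts the robustly stable systems that can be certified.

2. The proof produces $\Phi=qq^\top$. Quadratic pieces may reduce the number of cones, but they certify no more systems than linear pieces. We claim no bound on that number. Refinements are taken in the full state space, even if the $\mathcal C_i$ are defined through an output $Cx$.

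3. By Young's inequality, (T1.4) gives (T1.6) for every $p$. Finiteness of the $L_p$ gain from $d$ to $x$ is thus independent of $p$. The proof uses the fact that $d$ acts on every state.

4. Suppose $\mathcal X=\mathbb R^n$ and the convexified system is globally asymptotically stable. A smooth Lyapunov function exists by [7]. One of its compact sublevel sets remains invariant under small disturbances, and scaling gives (T1.7). Filippov stability is therefore sufficient for (T1.1). Example 1 shows that it is not necessary. When sliding motions are physically relevant, they must still be checked separately.

5. The partitions $\mathcal P_k$ also subdivide the *angles around each face* of $\mathcal P_0$. Example 2 shows that making the cones small is not enough.

## V. Proof of Theorem 1

We prove the cycle

$$(\mathrm{T1.2})\Rightarrow(\mathrm{T1.1})\Rightarrow(\mathrm{T1.4})\Rightarrow(\mathrm{T1.5})\Rightarrow(\mathrm{T1.6})\Rightarrow(\mathrm{T1.7})\Rightarrow(\mathrm{T1.3})\Rightarrow(\mathrm{T1.2}),$$

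and then Corollary 2.

**(T1.2) ⇒ (T1.1).** Take $\Phi=qq^\top$. The vectors $g=E_j^\top q$ and $h=-(q^\top F_jA_iR_j)^\top$ are positive, and

$$R_j^\top P_jR_j=gg^\top,\qquad R_j^\top(A_i^\top P_j+P_jA_i)R_j=-(gh^\top+hg^\top).$$

For small $\kappa>0$, the matrices $W_j=gg^\top-\kappa I$ and $U_{ij}=gh^\top+hg^\top-\kappa I$ are entrywise nonnegative and satisfy (3).

**(T1.1) ⇒ (T1.4).** The function $V$ is continuous and lies between two positive multiples of $|x|^2$. Along a solution, $V(x(t))$ is a continuous selection of the finitely many absolutely continuous functions $x(t)^\top P_jx(t)$. Its increments are bounded by the sum of their variations, so it is absolutely continuous. Its derivative equals that of $x(t)^\top P_jx(t)$ almost everywhere on $\{t:x(t)\in\mathcal S_j\}$.

For almost every $t$, there are $i,j$ with $x(t)\in\mathcal S_j\subseteq\mathcal C_i$ and $\dot x=A_ix+d$. Hence (3) gives

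$$\dot V\le-2aV+2b\sqrt V\,|d|$$

for some constants $a,b>0$. Integrating the derivative of $(\mathrm e^{2at}V+\kappa)^{1/2}$ and letting $\kappa\downarrow0$ yields (T1.4).

**(T1.4) ⇒ (T1.5) ⇒ (T1.6).** The first implication is immediate. Positive multiples of a solution pair $(x,d)$ are again solution pairs. Thus (T1.5) gives (T1.6) with $p=\infty$ and $\gamma=\beta(1,0)+\chi(1)$.

**(T1.6) ⇒ (T1.7).** Take $\varepsilon=1/(2\gamma)$. If $|d|\le\varepsilon|x|$, then $\|x\|_p\le2\gamma|x(0)|$. This suffices for $p=\infty$. For finite $p$, use

$$|x(t)|^p\le|x(0)|^p+p(\alpha+\varepsilon)\|x\|_p^p .$$

**(T1.7) ⇒ (T1.3).** Write the tolerance in (T1.7) as $2\varepsilon$. If $\Delta_y\le\varepsilon|y|$, then (T1.7) applies to the path $\mathrm e^{\varepsilon t}y(t)$. Therefore

$$|y(t)|\le M\mathrm e^{-\varepsilon(t-s)}|y(s)|,\qquad s\le t. \tag{14}$$

Fix $T_0>0$ with $M\mathrm e^{-\varepsilon T_0}\le1/4$. We first find a $\delta_0>0$ such that, for polygonal paths on $[0,T_0]$,

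$$|x(0)|=1,\quad\int_0^{T_0}\Delta_x\le\delta_0\quad\Longrightarrow\quad|x(T_0)|\le\tfrac12 . \tag{15}$$

Put $\sigma=\mathrm e^{-\alpha T_0}/2$. If $\delta_0\le\sigma$, then (4) confines such a path to

$$Q=\{x\in\mathcal X:\sigma\le|x|\le1/\sigma\}.$$

Take $\delta,\tau$ from Corollary 1 for this $Q$ and accuracy $\varepsilon\sigma/2$. Using (4), decrease $\tau$ so that every replacement $y$ satisfies $|y|\ge\sigma/2$. Then $\Delta_y\le\varepsilon|y|$.

By (5), the times that are not $\delta$-good have measure at most $h=2\delta_0/\delta$. For small $\delta_0$ there are consequently good times $s_0<\dots<s_k$ with

$$s_0\le2h,\qquad s_k\ge T_0-2h,\qquad s_{j+1}-s_j\le\tau .$$

Replace $x$ on each $[s_j,s_{j+1}]$, and apply (14) to the concatenation. Using (4) on the two end intervals gives $|x(T_0)|\le1/4+o(1)$ as $\delta_0\to0$, uniformly in the path. This proves (15).

Now consider any polygonal path on $[0,T_0]$. If $\int\Delta_x<\delta_0|x(0)|$, scale it and use (15). Otherwise use (4). In both cases,

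$$|x(T_0)|\le\tfrac12|x(0)|+\mathrm e^{\alpha T_0}(1+1/\delta_0)\int_0^{T_0}\Delta_x .$$

Sum this inequality over consecutive intervals of length $T_0$, and use (4) within each interval and on the remainder. We obtain a $\Lambda$ such that every polygonal path, on every interval $[0,T]$, satisfies

$$|x(T)|+\int_0^T|x|\le\Lambda\Big(|x(0)|+\int_0^T\Delta_x\Big). \tag{16}$$

Next we penalise the defect, a device used by Fathi and Pageault [16] to construct Lipschitz Lyapunov functions for homeomorphisms. Define

$$u(x)=\sup\Big\{|y(T)|+\int_0^T\big(|y|-\Lambda\Delta_y\big)\Big\},$$

where the supremum is over $T\ge0$ and polygonal paths $y$ with $y(0)=x$. This function is homogeneous. Taking $T=0$, and using (16), gives $|x|\le u(x)\le\Lambda|x|$.

Let $x,x'\in\mathcal C_i$ and $t>0$. Any path from $x'$ can be preceded by the segment from $x$ to $x'$, traversed in time $t$. It follows that

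$$u(x')-u(x)\le-t|x|+\Lambda|x'-x-tA_ix|+(1+\Lambda\alpha)\,t\,|x'-x| .$$

Letting $t\downarrow0$ shows that $u$ is $\Lambda$-Lipschitz on $\mathcal C_i$. At an interior point where $u$ is differentiable, set $x'=x+tA_ix$, divide by $t$, and let $t\downarrow0$. This gives $\nabla u(x)^\top A_ix\le-|x|$.

**(T1.3) ⇒ (T1.2).** Let $\Lambda$ be a Lipschitz constant for $u$ on every $\mathcal C_i$. Divide each $\mathcal C_i$ into cones $K_{ik}$ so narrow that $\Lambda\alpha|x-z|\le1/2$ for all unit vectors $x,z\in K_{ik}$. On $K_{ik}$, the function $u$ has slopes in the compact convex set

$$G_{ik}=\{p:\ |p|\le\Lambda,\ \ p^\top A_iz\le-|z|/2\ \text{ for all }z\in K_{ik}\}.$$

Apply Lemma 2 with $\varepsilon\le1/2$ and $\varepsilon\alpha\le1/4$. The resulting PWL function satisfies $v(x)\ge|x|/2$, and $\nabla v(x)^\top A_ix\le-|x|/4$ almost everywhere on $\mathcal C_i$.

Choose a refinement on whose cones $v$ is linear, and let $q$ list the values of $v$ at the columns of $\bar R$. Then $q>0$ and $v(x)=q^\top F_jx$ on $\mathcal S_j$. If $\mathcal S_j\subseteq\mathcal C_i$, then $q^\top F_jA_ix\le-|x|/4$ on all of $\mathcal S_j$, by continuity. Evaluating at the extremal rays gives (13). ∎

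**Proof of Corollary 2.** Feasibility implies ISS by Theorem 1. Conversely, suppose the system is ISS. The inequalities (13) say that a PWL function is positive and strictly decreasing on each closed cone, apart from the origin. This property passes to finer refinements. Hence (13) holds on a refinement $\mathcal P$ finer than $\mathcal P_0$.

Move each ray generator of $\mathcal P$ slightly, within the smallest face of $\mathcal P_0$ containing it, to a point with rational coordinates $\lambda$. Extend this displacement linearly over the cones of $\mathcal P$. On each cone of $\mathcal P_0$, the resulting map differs from the identity by a map with small Lipschitz constant, so it is injective. It is also onto, since a continuous self-map of a simplex that sends every face into itself is surjective.

The displaced cones therefore form a refinement, on which the strict inequalities (13) persist. Within each cone of $\mathcal P_0$, their facets have equations $h^\top\lambda(x)=0$ with integer $h$. Every $\mathcal P_k$ with large $k$ is finer than this refinement. Thus (13), and hence (3), is feasible on it. ∎

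## VI. Examples

In both examples the cones $\mathcal C_i$ are the eight orthants of $\mathbb R^3$. We write $s_k\in\{-1,1\}$ for the sign of $x_k$ in the active orthant, and $e_1,e_2,e_3$ for the standard basis.

**Example 1.** For $\mu\ge0$, consider

$$
\begin{aligned}
\dot x_1&=-2x_1+s_2x_3,\\
\dot x_2&=-x_2+s_2(|x_1|+\mu|x_3|),\\
\dot x_3&=x_3-3s_2x_1 .
\end{aligned}
$$

For every $\mu$, the Carathéodory solutions are exponentially stable and the Filippov solutions are unstable. Yet (3) is feasible on some refinement exactly when $\mu>0$.

*Carathéodory solutions.* The quantity $\mathrm e^t|x_2(t)|$ is nondecreasing. If $x_2$ vanishes on an interval, the second equation forces $x_1=0$ there, and the first then forces $x_3=0$. Hence $s_2$ is constant for $t>0$ along every nonzero solution. Solutions exist from every initial state and extend to all $t\ge0$.

For fixed $s_2$, the dynamics of $\zeta=(x_1,x_3)$ are linear, with trace $-1$ and determinant $1$. Choose a quadratic Lyapunov function $\zeta^\top Q_{s_2}\zeta$ for them. For small $\kappa>0$, the function

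$$\zeta^\top Q_{s_2}\zeta+\kappa x_2^2 \tag{17}$$

decays at a uniform exponential rate. It is PWQ, but is not required to be continuous across $x_2=0$.

*Filippov solutions.* Averaging the fields for $s_2=\pm1$ gives the sliding solution $x(t)=\mathrm e^te_3$.

*The case $\mu>0$.* Let $|d|\le\varepsilon|x|$ with $\varepsilon$ small. At nonzero points with $|x_2|\le(|x_1|+\mu|x_3|)/2$, we have $s_2\dot x_2>0$. A nonzero solution thus cannot meet $x_2=0$ at a positive time, and (17) still decreases. So (T1.7) holds, and (3) is feasible on some refinement.

*The case $\mu=0$.* The ratio $\omega=x_1/x_3$ obeys $\dot\omega=s_2-3\omega+3s_2\omega^2$. Fix $0<\varepsilon<1/6$. Solve the first and third equations from $(x_1,x_3)=(0,1)$, reversing $s_2$ whenever $\omega$ reaches $s_2\varepsilon$. Then $|\omega|\le\varepsilon$ and $\dot x_3\ge x_3/2$. Define

$$x_2=s_2(\varepsilon^2-\omega^2)x_3 .$$

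This function is continuous, has sign $s_2$ between switches, and satisfies the second equation up to a disturbance of size $O(\varepsilon)|x|$. Hence (T1.7) fails, and (3) is infeasible on every refinement, although (17) proves nominal stability.

**Example 2.** Let $\dot x=-x$ for $x_3\le0$. For $x_3\ge0$, let

$$\dot x_1=-x_1+s_2x_3,\qquad \dot x_2=-x_2+s_1x_3,\qquad \dot x_3=-|x_1|-|x_2| .$$

Put $a=|x_1|+|x_2|$ and $b=|x_1+x_2|-|x_1-x_2|$, so that $|b|\le a$. The function

$$V=a^2-bx_3+2x_3^2$$

is continuous and positive definite. It is PWQ on the sixteen cones obtained by cutting each orthant along $|x_1|=|x_2|$. For $x_3\ge0$, we have $\dot a=-a+2s_1s_2x_3$ and $\dot b=-b+2x_3$, whence

$$\dot V=-2a^2+ab+4(s_1s_2-1)ax_3+bx_3-2x_3^2\le-V .$$

For $x_3\le0$, we have $\dot V=-2V$. A multiple of $\sqrt V$ satisfies (T1.3), so the system is ISS.

Now view the orthants as the cones over the faces of an octahedron, and repeatedly split every triangle into four at its edge midpoints. The cones become arbitrarily narrow and remain well shaped. At every stage, however, exactly four of them contain $e_3$, one for each pair $(s_1,s_2)$.

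Suppose (3) holds at some stage, and denote the matrices on these four cones by $P_{s_1s_2}$. Quadratic forms that agree on a facet agree on its linear hull [4, Theorem 1]. Thus $e_1^\top P_{s_1s_2}e_3=g_{s_1}$ depends only on $s_1$, and $e_2^\top P_{s_1s_2}e_3=h_{s_2}$ depends only on $s_2$. The velocity at $e_3$ is $(s_2,s_1,0)$, so strict decrease requires

$$s_2g_{s_1}+s_1h_{s_2}<0\quad\text{for all four pairs }(s_1,s_2).$$

The four left-hand sides sum to zero, which is a contradiction. Uniform refinement therefore never succeeds for this ISS system.

## VII. Conclusion

A conewise linear system passes the continuous PWQ test on some simplicial refinement exactly when its Carathéodory solutions are input-to-state stable. The same systems admit piecewise linear and Lipschitz Lyapunov functions, and have finite $L_p$ gain for every $p$. Continuity can prevent a stable system from being certified, but only if arbitrarily small disturbances destabilise it. A fixed sequence of refinements certifies every ISS system, whereas reducing the size of the cones alone does not.
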